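\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A short proof that narrow neural networks have unbounded decision regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beise, Dias Da Cruz and Schr\"oder proved that a decision region of a neural network has no bounded component if no layer is wider than the input and the activation function is either ReLU or continuous and strictly monotonic. We derive their theorem from one observation: the first layer would map a bounded component onto a bounded component for the rest of the network. The proof uses no approximation, homotopy or invariance of domain, and it treats all continuous monotonic activation functions at once.
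\end{abstract}

\section{Introduction}
Depth cannot always make up for a lack of width. For the usual monotonic activation functions, networks whose layers are no wider than the input fail to be universal approximators, however many layers they have \cite{HS17,Joh19}. Beise, Dias Da Cruz and Schr\"oder \cite{BDS18} gave this limitation a geometric form: every connected component of a decision region of such a network extends to infinity. The purpose of this note is to prove their theorem in a few lines, using only the basic properties of connected and compact sets.

We use the following notation. The closure and the boundary of $D\subset\R^d$ are written $\overline D$ and $\partial D$. A \emph{network function} of \emph{depth} $L\geq 1$ is a map
\[
F=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1:\R^{d_{in}}\to\R^{d_{out}},\qquad T_j(x)=W_jx+b_j,
\]
where $W_j\in\R^{d_j\times d_{j-1}}$, $b_j\in\R^{d_j}$, $d_0=d_{in}$ and $d_L=d_{out}$. The activation function $\sigma:\R\to\R$ acts on each coordinate, and ReLU is the function $\max\{t,0\}$. As in \cite{BDS18}, the \emph{width} is $\omega_F=\max\{d_1,\dots,d_L\}$, which includes the output layer. Nothing is assumed about the ranks of the $W_j$. \emph{Monotonic} means non-decreasing or non-increasing.

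\section{Related work}
We first recall the objects in question and the statement to be proved.

\begin{definition}
For $j\in\{1,\dots,d_{out}\}$ let $\Omega_j=\{y\in\R^{d_{out}}: y_j>y_k\text{ for all }k\neq j\}$. The $j$-th \emph{decision region} of $F$ is $C_j=F^{-1}(\Omega_j)$. A \emph{component} of a set is a maximal non-empty connected subset.
\end{definition}

\begin{theorem}[{\cite[Theorem 2]{BDS18}}]\label{thm:source}
Suppose that $\omega_F\leq d_{in}$ and that $\sigma$ is either ReLU or continuous and strictly monotonic. Then no decision region of $F$ has a bounded component.
\end{theorem}

The proof in \cite{BDS18} first approximates $F$ by a network with invertible hidden weight matrices. This requires error estimates through all layers and a correction of the output bias to control the decision region. It then applies Brouwer's invariance of domain theorem, and handles ReLU by a further argument at the first layer with an inactive neuron.

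Several works prove related statements for scalar outputs. Hanin and Sellke \cite[Section 3]{HS17} reduce to ReLU networks of full rank, and use rays in the fibres of ReLU to confine bounded level sets to a region where the network is affine. Johnson \cite{Joh19} approximates the weight matrices and the activation function by injective maps and studies level sets in the limit. Grigsby and Lindsey \cite[Section 10]{GL20} use polyhedral complexes to show that, for ReLU, each decision region is empty or unbounded. Ren and Lim \cite{RL26} obtain the corresponding lower bound on the width for all continuous monotonic activation functions from the invariance of linking numbers.

Following a set through the layers is an established idea. Nguyen, Mukkamala and Hein \cite{NMH18} use it to prove connectedness of decision regions under stronger hypotheses. Park, Yun, Lee and Shin \cite[Section 5.1]{PYLS21} show that a point enclosed by a planar set is, after a ReLU layer, either enclosed by the image of that set or contained in it. Closest to our argument is the work of Beise and Dias Da Cruz on basins of attraction \cite[Section 2.1]{BD20}. They prove $\partial\sigma(D)\subset\sigma(\partial D)$ for bounded $D$ and continuous non-decreasing $\sigma$, by deforming the identity into $\sigma$ and passing to a limit. They iterate this inclusion up to the first singular weight matrix and then move along its kernel.

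We keep the use of the kernel. The simplification comes from following a \emph{component} instead of an arbitrary bounded set. A component contains every fibre of $\sigma$ that it meets, and these fibres are boxes. This shows directly that its image is open, so the boundary inclusion and the deformation behind it are not needed. The standard open-and-closed argument then shows that the image is again a component, and so only the first layer has to be examined.

\section{Results}
The proof uses the following textbook properties of components.

\begin{lemma}\label{lem:comp}
Let $F:\R^d\to\R^m$ be continuous, $\Omega\subset\R^m$ open and $C$ a component of $F^{-1}(\Omega)$. Then
\begin{enumerate}
\item[(a)] $C$ is open and $C=\overline C\cap F^{-1}(\Omega)$;
\item[(b)] if $F$ is constant on a connected set that meets $C$, then that set lies in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
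By maximality, $C$ contains every connected subset of $F^{-1}(\Omega)$ that meets it. Apply this to a small ball around a point of $C$, to $\overline C\cap F^{-1}(\Omega)$ (connected because it lies between $C$ and $\overline C$), and to the set in (b).
\end{proof}

Each $\Omega_j$ is open and convex and contains the positive $j$-th coordinate axis. Theorem \ref{thm:source} is therefore contained in the case $\Omega=\Omega_j$ of our main result.

\begin{theorem}\label{thm:main}
Suppose that $\omega_F\leq d_{in}$ and that $\sigma$ is continuous and monotonic. If $\Omega\subset\R^{d_{out}}$ is open, connected and unbounded, then $F^{-1}(\Omega)$ has no bounded component.
\end{theorem}

\begin{proof}
Let $F$ be a counterexample of least depth $L$, and let $C$ be a bounded component of $F^{-1}(\Omega)$. By (b), $C$ contains a translate of $\ker W_1$, so $\ker W_1=\{0\}$. As $d_1\leq d_{in}$, the matrix $W_1$ is square and invertible. Taking $T_1(x)$ as the new input variable, we may assume that $T_1$ is the identity. Then $L>1$, since otherwise $C=\Omega$. Thus $F=G\circ\sigma$, where $G$ has depth $L-1$, input dimension $d_{in}$ and width at most $d_{in}$. Put $U=G^{-1}(\Omega)$.

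\emph{The set $\sigma(C)$ is open.} Let $y\in\sigma(C)$. The fibre $\sigma^{-1}(y)$ is a product of closed intervals. By (b) it lies in $C$, so it is a compact box $\prod_i[p_i,q_i]$. Being open, $C$ also contains $\prod_i[p_i-\varepsilon,q_i+\varepsilon]$ for some $\varepsilon>0$. Each $y_i$ lies strictly between $\sigma(p_i-\varepsilon)$ and $\sigma(q_i+\varepsilon)$, so by the intermediate value theorem $\sigma$ maps this larger box onto a neighbourhood of $y$.

\emph{The set $\sigma(C)$ is bounded and closed in $U$.} By (a) we have $C=\overline C\cap\sigma^{-1}(U)$. Hence $\sigma(C)=\sigma(\overline C)\cap U$, and $\sigma(\overline C)$ is compact.

Being also non-empty and connected, $\sigma(C)$ is a bounded component of $U=G^{-1}(\Omega)$. This contradicts the minimality of $L$.
\end{proof}

\begin{remark}
For the activation functions of Theorem \ref{thm:source}, openness is even more immediate. A continuous, strictly monotonic $\sigma$ maps open boxes to open boxes. For ReLU, a point of $C$ with a coordinate $\leq 0$ would start a ray on which $\sigma$ is constant, which (b) forbids. So $C$ lies in the positive orthant and $\sigma(C)=C$.
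\end{remark}

The proof of Theorem \ref{thm:source} is complete at this point. The known lower bound on the width needed for universal approximation \cite{HS17,BDS18,Joh19,RL26} follows in the usual way.

\begin{corollary}
Let $\sigma$ be continuous and monotonic and $K=[-1,1]^{d_{in}}$. The network functions with $\omega_F\leq d_{in}$ are not dense in $C(K,\R^{d_{out}})$ for the uniform norm.
\end{corollary}

\begin{proof}
Otherwise the first output of some such $F$ differs from $\sum_i x_i^2$ by less than $1/2$ on $K$. For $\Omega=\{y:y_1<1/2\}$, the set $F^{-1}(\Omega)$ then contains $0$ and misses $\partial K$. The component of $0$ is bounded, contrary to Theorem \ref{thm:main}.
\end{proof}

The conclusion of \cite{BDS18} asks about oscillating and discontinuous activation functions. Two examples show that neither of our hypotheses on $\sigma$ can be omitted.

\begin{example}\label{ex:nonmono}
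Let $\sigma$ be any continuous function that is not monotonic, and let $d=d_{in}\geq2$. For one of $\tau=\pm\sigma$ there is an interval $[p,q]$ on which $\tau$ has a maximum $\tau(r)=M$ larger than $m=\max\{\tau(p),\tau(q)\}$. The network function
\[
F(x)=\big(\tau(x_1)+\dots+\tau(x_d),\ (d-1)M+m\big)
\]
has width $d$. Its decision region $C_1$ contains $(r,\dots,r)$ and misses the boundary of $[p,q]^d$, so it has a bounded component.
\end{example}

\begin{example}
Let $\sigma(t)=t+\sgn t$ with $\sgn 0=0$, which is strictly increasing but discontinuous. On $\R^2$ consider the network function of width two
\[
F(x)=\big(\sigma(\tfrac12+s)+\sigma(\tfrac12-s),\ 2\big),\qquad s=\sigma(x_1)-2\sigma(x_2).
\]
Its first output is $1+\sgn(\frac12+s)+\sgn(\frac12-s)$, so $C_1=\{x:|s|<\frac12\}$, which contains $0$. If $x\neq0$ and $|x_1|,|x_2|<\frac16$, then $|s|\geq|\sgn x_1-2\sgn x_2|-|x_1-2x_2|>\frac12$. Hence $\{0\}$ is a component of $C_1$.
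\end{example}

\section{Conclusion}
In a narrow network, a bounded component of a decision region would survive the removal of each layer in turn, and after the last layer none can exist. This proves the theorem of \cite{BDS18} for arbitrary weights, without perturbing the network and without separating ReLU from the strictly monotonic case. By Example \ref{ex:nonmono}, in input dimension at least two the argument covers every continuous activation function for which the theorem is true.

\begin{thebibliography}{PYLS21}

\bibitem[BD20]{BD20}
H.-P. Beise and S. Dias Da Cruz.
Topological properties of basins of attraction of width bounded autoencoders.
arXiv:2011.04923, revised version.

\bibitem[BDS18]{BDS18}
H.-P. Beise, S. Dias Da Cruz and U. Schr\"oder.
On decision regions of narrow deep neural networks.
arXiv:1807.01194.

\bibitem[GL20]{GL20}
J. E. Grigsby and K. Lindsey.
On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks.
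arXiv:2008.09052.

\bibitem[HS17]{HS17}
B. Hanin and M. Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278.

\bibitem[Joh19]{Joh19}
J. Johnson.
Deep, skinny neural networks are not universal approximators.
ICLR 2019. arXiv:1810.00393.

\bibitem[NMH18]{NMH18}
Q. Nguyen, M. C. Mukkamala and M. Hein.
Neural networks should be wide enough to learn disconnected decision regions.
ICML 2018. arXiv:1803.00094.

\bibitem[PYLS21]{PYLS21}
S. Park, C. Yun, J. Lee and J. Shin.
Minimum width for universal approximation.
ICLR 2021. arXiv:2006.08859.

\bibitem[RL26]{RL26}
J. Ren and L.-H. Lim.
Low-dimensional topology of deep neural networks.
ICML 2026. arXiv:2606.31856.

\end{thebibliography}

\end{document}
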